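# A Short Proof of Consistency of Dependent Bayesian Multiple Testing Procedures Under Possible Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandra and Bhattacharya (2021) state that the non-marginal Bayesian multiple testing procedure is strongly consistent under dependence and misspecification, and that its posterior error rates decay with Kullback–Leibler exponents. Their proof rests on a large deviation theorem of Shalizi (2009). We give a self-contained proof of about one page. A comparison of signs shows that the procedure selects any configuration of sufficiently high posterior probability. Fatou's lemma and a first-moment bound then show that the true configuration eventually qualifies. One sieve assumption has to be amended, because the statement as printed has a counterexample. The amended assumption holds in every model in which the large deviation theorem used by the original proof is true.

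**MSC 2010 subject classifications:** Primary 62F15, 62F05; secondary 62C10.

**Keywords:** Bayesian multiple testing, Dependence, False discovery rate, Misspecified model, Sieve, Strong consistency.

## 1 Introduction

Hypotheses that are tested together are seldom unrelated. Benjamini and Hochberg (1995) controlled the false discovery rate (FDR) for independent tests, and Benjamini and Yekutieli (2001) extended this control to dependent ones. On the Bayesian side, Müller et al. (2004) derived thresholding rules from additive losses, and Sarkar et al. (2008) studied posterior versions of the FDR and the false non-discovery rate (FNR). Chandra and Bhattacharya (2019) proposed a non-marginal procedure, which rewards a rejection only when the decisions on the related hypotheses are correct too.

The main theorem of Chandra and Bhattacharya (2021), henceforth CB, asserts that this procedure almost surely settles on the configuration closest to the truth in Kullback–Leibler (KL) divergence rate. It is Theorem 4 of the arXiv version, and Theorems 7 and 10 there give the exponents of the posterior error rates. The proofs insert two-sided exponential bounds from Theorem 4 of Shalizi (2009) into the objective function and the error rates. Shalizi reaches that result through three earlier theorems, two of them on the growth of the posterior density. Chandra and Bhattacharya (2020) follow the same route for a growing number of hypotheses.

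Posterior concentration is also known under other hypotheses. Miller (2021, Theorem 2) assumes a likelihood bound that is uniform over all parameters away from the optimum. Mildner (2026, Theorem 3.4) assumes a deviation bound on sieves, within a general theory of Gibbs posteriors. Mildner also reports errors in Shalizi's proofs, gives a counterexample to Shalizi's theorem on contraction rates, and points out that parameters of infinite divergence are left uncontrolled.

In this article we prove consistency from two short lemmas, without appeal to any posterior convergence theorem. The first replaces CB's asymptotic comparison of sums by a finite-sample comparison of signs. The second lets us compare the numerator and the denominator of one posterior probability with a single exponential. Posterior densities do not appear, and consistency requires no exact exponent. The three error exponents then follow from one sandwich inequality.

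The analytic tools are classical. The Fatou argument goes back to Schwartz (1965) and is also Lemma 3 of Shalizi (2009). The first-moment bound outside a sieve is used by Barron et al. (1999) and by Shalizi. Comparing joint posterior probabilities with the probability of the true configuration is an idea from CB's proof. Our contribution is to show that these steps, applied directly to the set of wrong configurations, are all that is needed.

One qualification is necessary. Read literally, CB's theorem is false, because it inherits a defect of Shalizi's assumptions. We prove it with CB's conditions (S6) and (S7) replaced by a version of (S6) for the set under study. Section 4 shows that some change is unavoidable, and that this one excludes no model for which the original proof is valid.

### 1.1 The non-marginal multiple testing procedure

Let $\mathbf X_n=(X_1,\dots,X_n)$ be the data. The parameter $\theta=(\theta_1,\dots,\theta_M)$, where $M\le\infty$, ranges over a measurable space $\Theta$, with a proper prior $\pi$ and posterior $\Pi_n$. For a finite $m\le M$ we test
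$$H_{0i}:\theta_i\in\Theta_{0i}\quad\text{against}\quad H_{1i}:\theta_i\notin\Theta_{0i},\qquad i=1,\dots,m.$$
Let $r_i=r_i(\theta)$ be the indicator of $H_{1i}$, and let $r=(r_1,\dots,r_m)$. A decision configuration is a vector $d\in\{0,1\}^m$, where $d_i=1$ means that $H_{0i}$ is rejected.

Each index $i$ has a group $G_i\subseteq\{1,\dots,m\}$ containing $i$. Put
$$w_{in}(d)=\Pi_n\big(r_i=1,\ r_j=d_j\text{ for all }j\in G_i\setminus\{i\}\big),\qquad F_\beta(d)=\sum_{i=1}^m d_i\{w_{in}(d)-\beta\}.$$
Given a penalty $\beta_n\in(0,1)$, the procedure returns a maximizer $\hat d$ of $F_{\beta_n}$.

If every $G_i=\{i\}$ and $\beta_n=\lambda_n/(1+\lambda_n)$, this is the Bayes rule for the additive loss of Müller et al. (2004),
$$\lambda_n\sum_i d_i(1-r_i)+\sum_i(1-d_i)r_i.\tag{1.1}$$

### 1.2 Posterior error measures

With $v_{in}=\Pi_n(r_i=1)$, the measures studied by CB are
$$FDR_{\mathbf X_n}=\frac{\sum_i\hat d_i(1-v_{in})}{1\vee\sum_i\hat d_i},\qquad mFDR_{\mathbf X_n}=\frac{\sum_i\hat d_i\{1-w_{in}(\hat d)\}}{1\vee\sum_i\hat d_i},\qquad FNR_{\mathbf X_n}=\frac{\sum_i(1-\hat d_i)v_{in}}{1\vee\sum_i(1-\hat d_i)}.$$

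Section 2 states the consistency theorem, and Section 3 gives the exponents of these measures. Section 4 compares our assumptions with the original ones, and Section 5 checks them in an autoregressive model. Section 6 concludes. Proofs are in the supplementary material, where Section S-1 contains the entire proof of the main theorem.

## 2 Consistency of the non-marginal and additive loss based procedures

### 2.1 Preliminaries and assumptions

Expectations and almost sure statements refer to the true law $P$ of the data, which need not belong to the model. Let $p$ and $f_\theta$ be the true and postulated densities of $\mathbf X_n$ with respect to a common measure. All subsets of $\Theta$ below are measurable. Define
$$R_n(\theta)=\frac{f_\theta(\mathbf X_n)}{p(\mathbf X_n)},\qquad Z_n(A)=\int_AR_n\,d\pi,\qquad L_n(A)=\frac1n\log Z_n(A),\qquad L(A)=\limsup_{n\to\infty}L_n(A).$$
Then $ER_n(\theta)\le1$ and $\Pi_n(A)=Z_n(A)/Z_n(\Theta)$. We assume the following.

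- **(S1)** $R_n$ is jointly measurable in the data and the parameter.
- **(S2)** For each $\theta$, almost surely $n^{-1}\log R_n(\theta)\to-h(\theta)$.
- **(S3)** The non-random function $h:\Theta\to[0,\infty]$ is measurable.
- **(S4)** The set $I=\{h=\infty\}$ has $\pi(I)<1$.

Write $h(A)$ for the $\pi$-essential infimum of $h$ on $A$, with $h(A)=\infty$ if $\pi(A)=0$. By (S4), $h(\Theta)$ is finite. Put $J(A)=h(A)-h(\Theta)$.

- **(S5)** There are non-random sets $\mathcal G_n$ and constants $\alpha>0$ and $\varsigma>h(\Theta)$ such that
  1. $\pi(\mathcal G_n^c)\le\alpha e^{-\varsigma n}$ for all $n$;
  2. for each fixed $k$, almost surely, the convergence in (S2) is uniform on $\mathcal G_k\setminus I$.

These conditions are part of CB's assumptions. In CB the cross-reference in (S5)(2) points to (S3), because two of Shalizi's assumptions are listed in reverse order. We follow Shalizi's statement, which is also the one CB check in their example.

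CB assume more than this. They take $h$ to be the KL divergence rate $\lim n^{-1}E(-\log R_n)$, and they require $\varsigma>2h(\Theta)$, $\mathcal G_n\to\Theta$ and $h(\mathcal G_n)\to h(\Theta)$. They also impose two further conditions.

- **(S6)** For every $\delta>0$, almost surely, $\sup_{j\ge n}L_j(\mathcal G_n)\le L(\mathcal G_n)+\delta$ for all large $n$.
- **(S7)** $h(A\cap\mathcal G_n)\to h(A)$ whenever $\pi(A)>0$.

We call this longer list the *original assumptions*. Under them, CB quote from Shalizi the formula
$$\lim_{n\to\infty}\frac1n\log\Pi_n(A)=-J(A)\quad\text{almost surely},\tag{2.1}$$
for every $A$ with $2h(A)<\varsigma$.

In place of all these additional requirements we use one condition, for a specified set $A$.

- **(S6$_A$)** Almost surely, $\displaystyle\limsup_{n\to\infty}L_n(A\cap\mathcal G_n)\le\sup_kL\big((A\cap\mathcal G_k)\setminus I\big)$.

Like (S6), it says that the growing sieve does not outperform the fixed ones. When $\pi(I)=0$, it follows from (S6) written for $A\cap\mathcal G_n$ instead of $\mathcal G_n$. Shalizi himself offers such a restricted form as a substitute for (S7), in the comment after his Assumption 7.

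### 2.2 The true decision configuration

The true configuration $d^t$ is the unique $d$ with $J(\{r=d\})=0$. Let
$$W=\{\theta:r(\theta)\ne d^t\}.$$
The value of $h$ on a finite union is the minimum of its values on the parts. Uniqueness therefore means exactly that
$$h(W)>h(\Theta).\tag{2.2}$$
This belongs to CB's setting as well. Their Section 2.2 takes $J(H_{1i})>0$ when $d_i^t=0$ and $J(H_{0i})>0$ when $d_i^t=1$, and $W$ is the union of these hypotheses. We assume (2.2) whenever $d^t$ is mentioned.

### 2.3 The consistency theorem

**Definition 1.** A procedure is *asymptotically consistent* if, almost surely, the probability given $\mathbf X_n$ that it returns $d^t$ tends to one.

We keep CB's two conditions, of which the second is needed only for the error rates.

- **(A1)** $0<\liminf\beta_n\le\limsup\beta_n<1$.
- **(A2)** $d^t\ne(0,\dots,0)$ and $d^t\ne(1,\dots,1)$.

The first lemma needs no assumption on the model.

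**Lemma 2.** *If a configuration $d^*$ satisfies $\Pi_n(r\ne d^*)<\min(\beta,1-\beta)$, then $d^*$ is the unique maximizer of $F_\beta$, for every choice of groups.*

**Lemma 3.** *Assume (S1)–(S5). For a set $A$ and a real number $c$, the following hold almost surely.*

1. *If $c>h(A)$, then $e^{nc}Z_n(A)\to\infty$.*
2. *If $c<\min\{h(A),\varsigma\}$ and (S6$_A$) holds, then $e^{nc}Z_n(A)\to0$.*

**Theorem 4.** *Assume (S1)–(S5), (S6$_W$) and (A1). Almost surely, for all large $n$ and every choice of groups, $d^t$ is the unique maximizer of $F_{\beta_n}$. In particular, the non-marginal procedure is asymptotically consistent.*

**Remark 5.** The sample size from which the conclusion holds does not depend on the groups. They may therefore vary with $n$ and with the data.

Singleton groups give the following.

**Corollary 6.** *Under the assumptions of Theorem 4, the Bayes rule for the additive loss (1.1) is asymptotically consistent.*

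## 3 Convergence rates of the posterior error measures

Fix the groups, and attach to each error measure the event that at least one error of its kind occurs:
$$A_{FDR}=\bigcup_{i:\,d_i^t=1}\{r_i=0\},\qquad A_{FNR}=\bigcup_{i:\,d_i^t=0}\{r_i=1\},$$
$$A_{mFDR}=\bigcup_{i:\,d_i^t=1}\{r_j\ne d_j^t\text{ for some }j\in G_i\}.$$

**Theorem 7.** *Assume the conditions of Theorem 4 and (A2). Let $\mathcal E_n$ be one of $FDR_{\mathbf X_n}$, $FNR_{\mathbf X_n}$ and $mFDR_{\mathbf X_n}$, and let $A$ be its event. If (S6$_A$) and (S6$_\Theta$) hold and $h(A)\le\varsigma$, then almost surely*
$$\lim_{n\to\infty}\frac1n\log\mathcal E_n=-J(A).$$

In each case $J(A)$ is the minimum of $J$ over the events in the union. The three exponents are thus CB's $H_{\min}$, $\tilde H_{\min}$ and $J_{\min}$, respectively. The condition $h(A)\le\varsigma$ is weaker than the one CB need in order to invoke (2.1). An example in Section S-3 shows that it cannot be dropped.

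## 4 Comparison with the original assumptions

As Mildner (2026, Appendix B) observes, the wording of Shalizi's uniformity condition admits a second reading, along the diagonal:
$$\sup_{\theta\in\mathcal G_n\setminus I}\left|n^{-1}\log R_n(\theta)+h(\theta)\right|\to0\quad\text{almost surely}.\tag{4.1}$$
The original assumptions are insufficient under either reading. We claim no priority for the failure of Shalizi's theory. The next result shows that the failure reaches the testing theorem itself.

**Proposition 8.** *There is a model satisfying the original assumptions, (2.2) and (A2) in which every decision is wrong for all large $n$, for all groups and all penalties satisfying (A1). It can be chosen so that $I=\emptyset$ and $2h(W)<\varsigma$. Alternatively, it can be chosen so that (4.1) holds.*

Our amendment is exactly what is required for the theorem quoted by CB to be true.

**Proposition 9.** *Assume (S1)–(S5) with $\varsigma>2h(\Theta)$. Then (2.1) holds for all $A$ with $2h(A)<\varsigma$ if and only if (S6$_A$) holds for all such $A$. In that case (S6$_A$) also holds for any other set that obeys (2.1).*

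CB apply the quoted theorem to $W$ and to the events in the unions of Section 3. Hence Theorems 4 and 7 cover every model in which those applications are valid.

**Remark 10.** If (S5)(2) is read as (4.1) and $\pi(I)=0$, no amendment is needed. Lemma 3 and Theorems 4 and 7 then hold without any form of (S6) or (S7); see the end of Section S-1.

## 5 Illustration in an autoregressive model with covariates

Following CB, consider
$$x_t=\rho x_{t-1}+b'z_t+\epsilon_t,\qquad x_0=0,$$
with independent $N(0,\sigma^2)$ errors and $\theta=(\rho,b,\sigma)$. The true value is $(\rho_0,b_0,\sigma_0)$, with $|\rho_0|<1$. Suppose that the covariates are non-random and that
$$\frac1n\sum_{t=1}^nz_tz_t'\to\Sigma_z,\qquad\frac1n\sum_{t=1}^nz_{t+k}z_t'\to0\quad(k\ge1),$$
where $\Sigma_z$ is positive definite.

**Proposition 11.** *For every proper prior, (S1)–(S5) hold with $\varsigma$ arbitrarily large, and (S6$_A$) holds for every $A$.*

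Thus the amendment places no restriction on the prior or on the hypotheses in this model.

## 6 Summary and conclusion

The non-marginal procedure is correct as soon as the posterior probability of the wrong configurations falls below $\min(\beta_n,1-\beta_n)$. Consistency therefore needs only one posterior probability to vanish, and Fatou's lemma with a sieve bound shows that it does. The same two estimates give the error exponents. The argument dispenses with (S7), weakens $\varsigma>2h(\Theta)$ to $\varsigma>h(\Theta)$, and identifies the form of (S6) on which the result depends. We have not considered CB's further results on controlling the error rates at a fixed level.

# Supplementary Material

## S-1 Proofs of results in Section 2

**Proof of Lemma 2.** The value $F_\beta(d)$ is the sum, over the indices $i$ with $d_i=1$, of the terms
$$\Pi_n(r=d\text{ on }G_i)-\beta.$$
If $d=d^*$ on $G_i$, the event contains $\{r=d^*\}$, so the term is positive. Since $i\in G_i$, it is then also a term of $F_\beta(d^*)$. Otherwise the event is disjoint from $\{r=d^*\}$, so the term is negative.

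Thus all terms of $F_\beta(d^*)$ are positive, and $F_\beta(d)$ arises from it by deleting terms and adding negative ones. Any index with $d_i\ne d_i^*$ causes a deletion (if $d_i=0$) or an addition (if $d_i=1$). Hence $F_\beta(d)<F_\beta(d^*)$ for $d\ne d^*$. ∎

**Proof of Lemma 3.** (1) By Fubini's theorem, almost surely the limit in (S2) holds for $\pi$-almost every $\theta$. Then $e^{nc}R_n\to\infty$ almost everywhere on $A\cap\{h<c\}$. This set has positive prior mass, so Fatou's lemma gives $e^{nc}Z_n(A)\to\infty$.

(2) Since $ER_n(\theta)\le1$, Tonelli's theorem and (S5)(1) give
$$E\sum_ne^{nc}Z_n(A\setminus\mathcal G_n)\le\alpha\sum_ne^{n(c-\varsigma)}<\infty.$$
Hence $e^{nc}Z_n(A\setminus\mathcal G_n)\to0$ almost surely.

We have $h\ge h(A)$ almost everywhere on $A$. The uniform convergence in (S5)(2) therefore gives $L((A\cap\mathcal G_k)\setminus I)\le-h(A)$ for each $k$. By (S6$_A$),
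$$\limsup_{n\to\infty}L_n(A\cap\mathcal G_n)\le-h(A)\quad\text{almost surely}.\tag{S.1}$$
As $c<h(A)$, it follows that $e^{nc}Z_n(A\cap\mathcal G_n)\to0$ too. ∎

**Proof of Theorem 4.** By (2.2) and (S5), we can choose $c$ with $h(\Theta)<c<\min\{h(W),\varsigma\}$. Since $EZ_n(\Theta)\le1$, the normalizing constant is almost surely finite. By Lemma 3, almost surely,
$$\Pi_n(W)=\frac{e^{nc}Z_n(W)}{e^{nc}Z_n(\Theta)}\to0.$$
By (A1), $\Pi_n(W)<\min(\beta_n,1-\beta_n)$ for all large $n$. Apply Lemma 2 with $d^*=d^t$. ∎

For Remark 10, note that (S5)(2) and (S6$_A$) were used only to obtain (S.1). If (4.1) holds and $\pi(I)=0$, then $n^{-1}\log R_n\le-h(A)+o(1)$ uniformly on $A\cap\mathcal G_n$, outside a $\pi$-null set. This gives (S.1) directly.

## S-2 Proof of the result in Section 3

**Proof of Theorem 7.** Let $c$ tend to $h(A)$ from both sides through rational values in Lemma 3. This gives $L_n(A)\to-h(A)$ almost surely. Likewise $L_n(\Theta)\to-h(\Theta)$, and subtraction proves (2.1) for $A$.

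By Theorem 4, $\hat d=d^t$ for all large $n$. By (A2), $\mathcal E_n$ is then the average of the posterior probabilities of at most $m$ events whose union is $A$. Therefore
$$\Pi_n(A)/m\le\mathcal E_n\le\Pi_n(A),$$
and the result follows. ∎

## S-3 Additional results for Section 4 and proofs

**Proof of Proposition 8.** Let the observations take values in $\{0,1\}$, and let all of them equal $0$ under $P$. Any sequence $1=R_0\ge R_1\ge\dots$ of positive numbers is then a likelihood ratio: take independent observations, of which the $t$-th equals $0$ with probability $R_t/R_{t-1}$.

Let $\Theta=\{0,1,2,\dots\}^2$. The likelihood depends only on $k=\theta_1$, and the prior is carried by the diagonal $\theta_1=\theta_2$. Test $H_{01}:\theta_1=0$ and $H_{02}:\theta_2\ne0$. On the diagonal, $r=(0,1)$ if $k=0$ and $r=(1,0)$ otherwise.

For $\gamma\in\{1,2\}$, set
$$\pi(k)=\frac1{(k+1)(k+2)},\qquad R_n(0)=\frac1{(n+1)^2},\qquad R_n(k)=\exp\{-\max(n-k,0)^\gamma\}\quad(k\ge1).$$
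Then $h(0)=0$. For $k\ge1$ we have $h(k)=1$ if $\gamma=1$, and $h(k)=\infty$ if $\gamma=2$. Since $R_n$ is non-random, $h$ is the KL divergence rate. Thus (S1)–(S4), (2.2) and (A2) hold, with $d^t=(0,1)$.

Take $\mathcal G_n=\{k\le e^{3n}\}$. The remaining original assumptions hold for the following reasons.

- Since $\pi(k\ge j)=1/(j+1)$, (S5)(1) holds with $\varsigma=3$.
- Each sieve contains finitely many values of $k$, which gives (S5)(2).
- The sieves increase to $\Theta$, which gives (S7) and $h(\mathcal G_n)\to h(\Theta)$.
- For all $j$ and $n$ we have $L_j(\mathcal G_n)\le0=L(\mathcal G_n)$, which gives (S6).

If $\gamma=1$, then $I=\emptyset$ and $2h(W)=2<\varsigma$. If $\gamma=2$, then $\mathcal G_n\setminus I=\{k=0\}$, so (4.1) holds.

In both cases $R_n(k)=1$ for $k\ge n$, so $Z_n(\Theta)\ge1/(n+1)$. Hence $\Pi_n(k=0)\le1/(n+1)\to0$. By Lemma 2 the procedure returns $(1,0)$ for all large $n$. ∎

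**Lemma S1.** *Under (S1)–(S5), the bound (S.1) implies (S6$_A$).*

**Proof.** Let $c>h(A)$ be rational. The set $A\cap\{h<c\}$ has positive mass and avoids $I$. Since $\pi(\mathcal G_k)\to1$,
$$h\big((A\cap\mathcal G_k)\setminus I\big)<c\quad\text{for all large }k.\tag{S.2}$$
By Lemma 3(1), the right side of (S6$_A$) is almost surely at least $-c$. It is therefore at least $-h(A)$, which is also trivially true when $h(A)=\infty$. ∎

**Proof of Proposition 9.** The set $\Theta$ is among those considered, so sufficiency is the first paragraph of Section S-2.

For necessity, use (S.2) with $A=\Theta$ to choose $B=\mathcal G_k\setminus I$ with $2h(B)<\varsigma$. Lemma 3(1) and uniform convergence on $B$ give $L_n(B)\to-h(B)$. By hypothesis $B$ obeys (2.1). For any $A$ that also obeys (2.1), almost surely,
$$L_n(A)=L_n(B)+\frac1n\log\frac{\Pi_n(A)}{\Pi_n(B)}\to-h(B)-J(A)+J(B)=-h(A).$$
This implies (S.1), and Lemma S1 applies. ∎

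**The condition $h(A)\le\varsigma$ in Theorem 7.** Keep the data and hypotheses from the proof of Proposition 8, and fix $a>1$. Let $\pi(k)\propto e^{-k}$ and $\mathcal G_n=\{k\le n\}$, so that (S5)(1) holds with $\varsigma=1$. Put $R_n(k)=e^{-an}$ if $1\le k\le n$, and $R_n(k)=1$ otherwise.

Then $n^{-1}\log R_n=-h$ on $\mathcal G_n$. So (S5)(2) holds, and every (S6$_A$) holds by Lemma S1. All three error measures eventually equal $\Pi_n(W)$, which is of exact order $e^{-n}$, although $J(W)=a>1$.

## S-4 Proof of the result in Section 5

**Proof of Proposition 11.** Let $\xi_t=(\epsilon_t,z_t')'$ for $t\ge1$, where $\epsilon_t$ is the true error, and let $\xi_t=0$ for $t\le0$. Almost surely, for all $j,k\ge0$,
$$\frac1n\sum_{t=1}^n\xi_{t-j}\xi_{t-k}'\to\mathbf 1\{j=k\}\operatorname{diag}(\sigma_0^2,\Sigma_z).$$
For the covariate entries this is assumed, and for the error entry it is the ergodic theorem. The mixed entries are centred Gaussian with variance $O(1/n)$, so they vanish by the Borel–Cantelli lemma.

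By the Cauchy–Schwarz inequality, all these averages are bounded by $\sup_nn^{-1}\sum_{t\le n}|\xi_t|^2<\infty$. Also $x_{t-1}=\sum_{j\ge1}\rho_0^{j-1}(1,b_0')\xi_{t-j}$. Dominated convergence of the resulting geometric series shows that the sample second-moment matrix $S_n$ of $(\epsilon_t,x_{t-1},z_t')'$ converges almost surely to
$$S=\operatorname{diag}\left(\sigma_0^2,\ \frac{\sigma_0^2+b_0'\Sigma_zb_0}{1-\rho_0^2},\ \Sigma_z\right).$$
As $S$ is positive definite, there are random $\eta_n\to0$ with $|u'(S_n-S)u|\le\eta_nu'Su$ for all $u$.

Take $u=(1,\rho_0-\rho,(b_0-b)')'$ and $y=u'Su/(2\sigma^2)$. Then
$$-\frac1n\log R_n(\theta)=\log\frac\sigma{\sigma_0}+\frac{u'S_nu}{2\sigma^2}-\frac{(S_n)_{11}}{2\sigma_0^2}\ \to\ h(\theta)=\log\frac\sigma{\sigma_0}+y-\frac12.$$
Since $2y\ge\sigma_0^2/\sigma^2$, we have $h\ge y-\frac12-\frac12\log(2y)\ge0$. Thus (S1)–(S4) hold with $I=\emptyset$. The inequality $\log(2y)\le y$ also gives $y\le2h+1$. Hence, on all of $\Theta$,
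$$\left|n^{-1}\log R_n+h\right|\le\eta_n\left(y+\tfrac12\right)\le2\eta_n(1+h).$$

Choose finite $a_n$ with $\pi(h>a_n)\le e^{-n^2}$, and put $\mathcal G_n=\{h\le a_n\}$. The last display gives (S5) for every $\varsigma>h(\Theta)$. It also gives $L_n(A)\le-(1-2\eta_n)h(A)+2\eta_n$ for every $A$ and all large $n$. So (S.1) holds, and Lemma S1 applies. ∎
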